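# A Stable Centerpoint Theorem: Depth versus Maximum Deviation in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A univariate trimmed mean stays within the range of the good observations, and it moves little when a few observations are replaced. We show that these two properties can be combined in $\mathbb{R}^d$. Estimators that always lie in the convex hull of every $n-r$ of the $n$ observations exist precisely when $k=n-(d+1)r$ is positive. For $1\le m\le r$, we prove that their minimal deviation under $m$ arbitrary replacements, relative to the Euclidean diameter of the data, is $\min(1,m/k)$ up to a factor of order $\sqrt{\log(2n/(n-dr))}$. This factor is bounded for each fixed $d$. It is bounded uniformly in $d$ when $r$ is at most a fixed proportion, less than one, of the centerpoint bound $n/(d+1)$. The minimal deviation then has order $m/n$ in every dimension. For $n>2(d+1)r$, an explicit weighted mean achieves the bound $6m/(n-2(d+1)r)$ in any given norm. An application to multidimensional approximate agreement is included.

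**Key words:** Centerpoint, Halfspace depth, Location estimator, Maximum deviation, Sensitivity, Steiner point, Trimmed mean.

**AMS subject classifications:** 62G35, 62H12, 52A35

## 1 Introduction

In exploratory data analysis no model is available, so a location estimator has to be judged on all possible data sets. Two requirements are natural. Contaminants should not drag the estimate out of the region occupied by the good observations, and a small number of contaminants should have only a small effect.

Croux (1996) introduced the maximum deviation curve to measure the second property, and determined how the two conflict on the real line. If an equivariant estimator withstands $r$ contaminants, then $m\le r$ replacements can move it by at least $1/\lceil (n-2r)/m\rceil$ times the range of the data. The mean trimmed by $r$ observations at each end never moves by more than $m/(n-2r)$ times the range. His analysis rests on order statistics. The aim of this article is to obtain the corresponding result for multivariate data.

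A data set is an $n$-tuple $X=(x_1,\dots,x_n)$ of points in $\mathbb{R}^d$, with repetitions allowed. An estimator is a map $T$ from data sets to $\mathbb{R}^d$. Write $N_m(X)$ for the data sets that differ from $X$ in at most $m$ positions. A general norm is denoted by $\|\cdot\|$ and the Euclidean norm by $|\cdot|$. Diameters are taken in the norm under consideration, and logarithms are natural.

**Definition 1:** The *maximum deviation curve* of $T$ is
$$\mathrm{MDC}(m,T)=\sup\{\|T(X)-T(X')\|;\ \operatorname{diam}X\le 1,\ X'\in N_m(X)\}. \tag{1.1}$$

The new observations in $X'$ are unrestricted. For $d=1$ and equivariant $T$ this is Croux's definition.

The multivariate counterpart of the interval $[x_{(r+1)},x_{(n-r)}]$ is
$$C_r(X)=\bigcap_{A\subset\{1,\dots,n\},\ \#A=n-r}\operatorname{conv}\{x_i;\ i\in A\}. \tag{1.2}$$
By separation, $\theta\in C_r(X)$ if and only if every closed halfspace containing $\theta$ contains more than $r$ observations. Thus $C_r(X)$ is a halfspace depth region (Donoho and Gasko 1992), and it can only grow when observations are added.

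**Definition 2:** An estimator has *tolerance* $r$ if $T(X)\in C_r(X)$ for every $X$.

Under at most $r$ contaminants, such an estimator satisfies every convex constraint that the good observations satisfy, including any exact linear relation between the variables. Throughout, $r\ge1$ and
$$k=n-(d+1)r .$$
If $k>0$, any $d+1$ of the hulls in (1.2) share an observation, so $C_r(X)\neq\emptyset$ by Helly's theorem. This is the centerpoint theorem of Rado (1946). It gives no information on whether a point of $C_r(X)$ can be chosen in a stable way.

Our main result is that, in the Euclidean norm, for $k>0$ and $1\le m\le r$,
$$\frac1{\lceil k/m\rceil}\ \le\ \inf_{T\text{ of tolerance }r}\mathrm{MDC}(m,T)\ \le\ \min\Big\{1,\ \frac{6m}{k}\sqrt{\log\frac{14\,n}{n-dr}}\Big\}. \tag{1.3}$$
One estimator gives the upper bound for all these $m$ at once. The ratio $n/(n-dr)$ is at most $d+1$, and also at most $n/k$. For instance, with $r$ up to 99% of $n/(d+1)$ the deviation is $O(m/n)$ with an absolute constant, in any dimension.

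If the convex hull requirement is dropped, minimum diameter averaging already has a deviation of order $r/n$ at $m=r$ (Farhadkhani et al. 2022). With the requirement, the case $m=r$ arises in approximate agreement (Mendes et al. 2015). The best contraction factors we know of there, for general $d$, are the constants $\sqrt{7/8}$ of Függer and Nowak (2018) and $1/\sqrt2$ of Melnyk (2026). They do not improve as the proportion of contaminants decreases. Beimel et al. (2019) and Afzali et al. (2026) construct differentially private centerpoints. These are random and stable in distribution, with sample size requirements that grow polynomially in $d$. We are not aware of an earlier selection from $C_r(X)$, with $r$ of order $n/d$, whose deviation is $O(m/n)$ uniformly in $d$.

Section 2 proves (1.3). Section 3 gives a second construction, which needs $n>2(d+1)r$ but is explicit and works in every norm. Section 4 describes the resulting trade-off between depth and stability and states what remains open. Section 5 contains examples.

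## 2 Bounds for the Maximum Deviation Curve

The lower bound comes from Croux's telescoping argument, carried out on an edge of a simplex.

**Theorem 1.** *If $k\le0$, no estimator has tolerance $r$. If $k>0$ and $T$ has tolerance $r$, then in every norm and for every $m\ge1$*
$$\mathrm{MDC}(m,T)\ge 1/\lceil k/m\rceil. \tag{2.1}$$
*This remains true when (1.1) is restricted to pairs with $\operatorname{diam}(X\cup X')\le1$.*

**Proof:** Choose affinely independent points $v_0,\dots,v_d$ with $\|v_0-v_1\|=1$, all within distance $1/2$ of $(v_0+v_1)/2$. Their diameter is 1. Suppose a data set consists of these points and $v_j$ occurs at most $r$ times. Then $C_r(X)$ lies in the facet of the simplex opposite to $v_j$. For $k\le0$ this can be arranged for all $j$ together, which makes $C_r(X)$ empty.

Let $k>0$. For $0\le i\le k$, let $X^i$ contain $r+k-i$ copies of $v_0$, $r+i$ copies of $v_1$, and $r$ copies of each other vertex. By the above, $T(X^0)=v_0$ and $T(X^k)=v_1$. One passes from $X^0$ to $X^k$ in $\lceil k/m\rceil$ steps of at most $m$ replacements. In one of these steps $T$ moves by at least $1/\lceil k/m\rceil$. $\square$

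For the upper bounds we allow both data sets to be contaminated. Call $(X,X')$ an *$(m,\Delta)$-pair* if $X$ and $X'$ agree in some set of $n-m$ positions, and the observations $Z$ in these positions have diameter at most $\Delta$. Every pair in (1.1) is an $(m,1)$-pair. From (1.2),
$$C_r(X)\cup C_r(X')\subset\operatorname{conv}Z\qquad\text{if }m\le r. \tag{2.2}$$
In particular, an estimator of tolerance $r$ then moves by at most $\Delta$.

Assume $k>0$, and use the Euclidean norm for the rest of this section. Write $X_A$ for the subsample with indices in $A$. For $0\le j<k$ and $u\in\mathbb{R}^d$ define
$$H_j(X,u)=\min_{\#A=n-j}\ \max_{\theta\in C_r(X_A)}\langle u,\theta\rangle. \tag{2.3}$$
This measures how far the depth region can be pushed back in the direction $u$ by deleting $j$ observations. All the regions in (2.3) are non-empty polytopes, since $n-j>(d+1)r$.

**Lemma 1.** *Let $0\le j<k$.*

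*(a) The function $H_j(X,\cdot)$ is Lipschitz, and its gradient belongs to $C_r(X)$ almost everywhere.*

*(b) If $X'\in N_m(X)$ and $j+m<k$, then $H_{j+m}(X',u)\le H_j(X,u)$. In particular, $H_j$ is non-increasing in $j$.*

*(c) If $2j<k$, then $H_j(X,u)+H_j(X,-u)\ge0$.*

*(d) $H_j(X,u)$ is at most the $(j+r+1)$-th largest of the numbers $\langle u,x_i\rangle$.*

**Proof:** (a) Let $\Theta$ be the finite set of all vertices of the polytopes in (2.3). It is contained in $C_r(X)$. The function $H_j$ is a minimum of maxima of the linear functions $\langle\cdot,\theta\rangle$, $\theta\in\Theta$, so it is Lipschitz. Outside finitely many hyperplanes the order of these functions is locally constant, and $H_j$ coincides locally with one of them.

(b) Let $A$ attain the minimum for $H_j(X,u)$. It contains a set $A'$ of $n-j-m$ positions in which $X$ and $X'$ agree. Then $C_r(X'_{A'})=C_r(X_{A'})\subset C_r(X_A)$.

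(c) Let $A$ and $B$ attain the minima for $u$ and $-u$. Since $\#(A\cap B)\ge n-2j>(d+1)r$, there is a point $\theta\in C_r(X_{A\cap B})$. It lies in both $C_r(X_A)$ and $C_r(X_B)$. Hence the sum is at least $\langle u,\theta\rangle+\langle -u,\theta\rangle=0$.

(d) Let $A$ omit the $j$ observations with the largest $\langle u,x_i\rangle$. Then $C_r(X_A)$ lies in the convex hull of what remains after omitting the next $r$. $\square$

Let $g$ be a standard Gaussian vector in $\mathbb{R}^d$. We use Gaussian integration by parts and the Gaussian Poincaré inequality (for the latter see Boucheron et al. 2013). For every Lipschitz function $f$,
$$E\,\nabla f(g)=E[g\,f(g)],\qquad \operatorname{Var}f(g)\le E|\nabla f(g)|^2. \tag{2.4}$$
We also use Jung's theorem: a set of Euclidean diameter at most $\Delta$ lies in a ball of radius $\Delta/\sqrt2$.

Put
$$j_0=\lceil k/4\rceil-1,\qquad j_1=\lceil k/2\rceil-1,\qquad \ell=j_1-j_0+1,$$
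so that $2j_1<k$ and $\ell>k/4$. Our estimator is
$$S^r(X)=\frac1\ell\sum_{j=j_0}^{j_1}E\,\nabla H_j(X,g)=\frac1\ell\sum_{j=j_0}^{j_1}E[g\,H_j(X,g)]. \tag{2.5}$$
It is deterministic and symmetric in the observations. It is equivariant under translations, changes of scale and orthogonal maps. For $d=1$ the $j$-th term is the quasi-median $(x_{(r+j+1)}+x_{(n-r-j)})/2$, so $S^r$ is then an L-estimator.

When $f$ is the support function of a convex body, $E\,\nabla f(g)$ is the classical Steiner point of that body. Sellke (2020) extended the Steiner point to convex functions. Here it is applied to a minimum of support functions, which need not be convex. Interlacing properties like (b) are used in differential privacy (Fang et al. 2022), and Brown et al. (2023) stabilize an estimator by averaging over interlacing levels.

**Theorem 2.** *Let $k>0$. The estimator $S^r$ has tolerance $r$, and for every $(m,\Delta)$-pair with $1\le m\le r$*
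$$|S^r(X)-S^r(X')|\le\frac{6m\Delta}{k}\sqrt{\log\frac{14\,n}{n-dr}}. \tag{2.6}$$

**Proof:** By Lemma 1(a), $S^r(X)$ is an average of points of the convex set $C_r(X)$. This gives the tolerance. If $m>k/4$, then (2.6) follows from (2.2). The same holds if $\Delta=0$. So assume $\Delta>0$ and $m\le k/4$. Then $m\le\ell$ and $m\le j_0+1$.

We first bound the expectations of the functions $H_j$. Put $\rho=j_0+1+r-m$. Since $m\le r$ and $m\le j_0+1$,
$$\rho\ge\max(j_0+1,\,r)\ge\max(k/4,\,r)\ge\frac{k+r}{5}=\frac{n-dr}{5}. \tag{2.7}$$
Let $c$ be the center of a ball of radius $\Delta/\sqrt2$ containing $Z$. Let $Q$ be the $\rho$-th largest of the numbers $\langle g,z-c\rangle$, $z\in Z$, counted with multiplicity. Among the $j_0+r+1$ observations of $X$ with the largest $\langle g,x_i\rangle$, at least $\rho$ belong to $Z$. Lemma 1(d) therefore gives
$$H_{j_0}(X,g)\le Q+\langle g,c\rangle .$$
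For $\lambda>0$ we have $\rho\, e^{\lambda Q}\le\sum_{z\in Z}e^{\lambda\langle g,z-c\rangle}$. By Jensen's inequality,
$$\lambda\,EQ\le\log(n/\rho)+\lambda^2\Delta^2/4 .$$
The best choice of $\lambda$ yields $EQ\le\Delta\sqrt{\log(n/\rho)}$. On the other hand, Lemma 1(c) and the symmetry of $g$ give $E H_{j_1}(X,g)\ge0$. Thus
$$0\le E H_{j_1}(X,g)\le E H_{j_0}(X,g)\le\Delta\sqrt{\log(n/\rho)}, \tag{2.8}$$
and the same holds for $X'$.

Next define
$$G_1(u)=H_{j_0}(X',u)-H_{j_1}(X,u),\qquad G_2(u)=H_{j_0}(X,u)-H_{j_1}(X',u).$$
By Lemma 1(a) and (2.2), the gradient of $G_i$ is almost everywhere a difference of two points of $\operatorname{conv}Z$. Hence $\operatorname{Var}G_i(g)\le\Delta^2$ by (2.4). By (2.8), $|EG_i(g)|\le\Delta\sqrt{\log(n/\rho)}$. Using (2.7) and $5e<14$, we obtain
$$E\,G_i(g)^2\le\Delta^2\log\frac{en}{\rho}\le\Delta^2\log\frac{14\,n}{n-dr}\qquad(i=1,2). \tag{2.9}$$

Finally, consider
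$$D(u)=\sum_{j=j_0}^{j_1}\big(H_j(X',u)-H_j(X,u)\big).$$
By Lemma 1(b), $H_{j+m}(X',u)-H_j(X,u)\le0$ for $j_0\le j\le j_1-m$. Dropping these terms leaves
$$D(u)\le\sum_{j=j_0}^{j_0+m-1}H_j(X',u)-\sum_{j=j_1-m+1}^{j_1}H_j(X,u)\le m\,G_1(u).$$
Exchanging $X$ and $X'$ gives $-D\le mG_2$.

Let $v$ be a unit vector and put $\xi=\langle g,v\rangle$. Its positive and negative parts satisfy $E(\xi^+)^2=E(\xi^-)^2=1/2$. By (2.5), the Cauchy–Schwarz inequality and (2.9),
$$\ell\,\langle S^r(X')-S^r(X),v\rangle=E[\xi D(g)]\le m\,E[\xi^+G_1(g)+\xi^-G_2(g)]\le\sqrt2\,m\Delta\sqrt{\log\frac{14\,n}{n-dr}}.$$
Since $\ell>k/4$ and $4\sqrt2<6$, this proves (2.6). $\square$

Theorems 1 and 2, together with (2.2), give (1.3). The dimension disappears in (2.8). The support function of a convex body of diameter 1 can have a Gaussian mean of order $\sqrt d$. The function $H_j$ is instead bounded above by a quantile of the projected data, and Helly's theorem keeps its mean non-negative.

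## 3 A Multivariate Trimmed Mean

The estimator $S^r$ depends on the Euclidean structure, and its definition involves a very large number of subsamples. We now construct an affine equivariant weighted mean. As for the univariate trimmed mean, adding an observation will never lower an existing weight, and will raise the total weight by at most one.

Fix an integer $\kappa\ge1$ and an exponent $q\in\{1,2\}$. Call a vector $a\in[0,\infty)^n$ *admissible* for $X$ if
$$\kappa\,a_i^2f(x_i)^2\le\sum_{j=1}^n\frac{a_j^2}{1+a_j^q}\,f(x_j)^2\qquad\text{for all $i$ and all affine }f:\mathbb{R}^d\to\mathbb{R}. \tag{3.1}$$
Its *weights* are $w_i=a_i^q/(1+a_i^q)$. Put $y_i=(x_i,1)\in\mathbb{R}^{d+1}$, so that affine functions of $x_i$ are linear functions of $y_i$. Define
$$h(X)=\max_F\big(\#\{i;\ y_i\in F\}-\kappa\dim F\big), \tag{3.2}$$
where $F$ runs over the linear subspaces of $\mathbb{R}^{d+1}$. Clearly $h(X)\ge\max(0,\,n-\kappa(d+1))$, and adding an observation increases $h$ by 0 or 1.

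**Lemma 2.** *There is a coordinatewise largest admissible vector $a$, and its weights sum to $h(X)$. If $h(X)>0$, there are a subspace $F$ and an invertible linear map $A:F\to F$ with the following properties. For $y_i\notin F$ we have $a_i=0$. For $y_i\in F$ we have $a_i=1/|z_i|$, where $z_i=Ay_i$, and*
$$\sum_{y_i\in F}(1-w_i)\,a_i^2\,z_iz_i^{\mathsf T}=\kappa I_F. \tag{3.3}$$

**Proof:** We first show that the weights of any admissible vector sum to at most $h(X)$. Let $I=\{i;\ a_i>0\}$, which we may assume non-empty, and let $V$ be the span of the $y_i$, $i\in I$. The operator $M=\sum_{i\in I}(1-w_i)a_i^2y_iy_i^{\mathsf T}$ is invertible on $V$. For $i\in I$, apply (3.1) to the linear function $\langle M^{-1}y_i,\cdot\rangle$. This gives $\kappa a_i^2\langle M^{-1}y_i,y_i\rangle\le1$. Hence
$$\kappa\dim V=\kappa\operatorname{tr}(M^{-1}M)\le\sum_{i\in I}(1-w_i),$$
so that $\sum_i w_i\le\#I-\kappa\dim V\le h(X)$. This also proves the lemma when $h(X)=0$.

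Suppose $h(X)>0$. Let $F$ be a maximizer in (3.2) of smallest dimension, say $p\ge1$. No proper subspace of $F$ is a maximizer. Therefore each subspace of $F$ of codimension $j\ge1$ misses at least $\kappa j+1$ of the $y_i$ in $F$. Consider
$$L(A)=\frac1q\sum_{y_i\in F}\log(1+|Ay_i|^q)-\kappa\log|\det A|$$
on the invertible maps of $F$. We claim that $L$ attains its infimum.

By polar decomposition we may take a minimizing sequence of positive definite maps, with eigenvalues $e^{t_1}\ge\dots\ge e^{t_p}$. Pass to a subsequence along which the eigenvectors converge to an orthonormal basis $e_1,\dots,e_p$. For $y_i\in F$, let $j(i)$ be the first $j$ with $\langle y_i,e_j\rangle\ne0$. Far enough along the sequence, $q^{-1}\log(1+|Ay_i|^q)$ is at least $t_{j(i)}^+$ minus a constant. At least $\kappa j+1$ indices satisfy $j(i)\le j$. With the convention $t_{p+1}^+=0$, summation by parts gives
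$$\sum_i t_{j(i)}^+\ge\sum_{j=1}^p(\kappa j+1)(t_j^+-t_{j+1}^+)=\kappa\sum_{j=1}^p t_j^++t_1^+.$$
It follows that $L\ge t_1^++\kappa\sum_jt_j^--\text{const}$ along the sequence. All $t_j$ are thus bounded, which proves the claim.

Let $A$ be a minimizer, and define $z_i$ and $a_i$ as in the statement. Differentiating $L((I+\varepsilon B)A)$ at $\varepsilon=0$, for symmetric $B$, yields (3.3). On the observations with $y_i\in F$, every affine function has the form $f(x_i)=\langle\psi,z_i\rangle$ with $\psi\in F$. By (3.3) the right-hand side of (3.1) equals $\kappa|\psi|^2$, and the left-hand side is no larger. So $a$ is admissible. Taking traces in (3.3) shows that its weights sum to $h(X)$.

The function $t^2/(1+t^q)$ is increasing on $[0,\infty)$, so the coordinatewise maximum of two admissible vectors is admissible. If an admissible $a'$ exceeded $a$ in some coordinate, the weights of $\max(a,a')$ would sum to more than $h(X)$. This is impossible, so $a$ is the largest admissible vector. $\square$

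Equation (3.3) is an M-estimating equation for scatter, and the existence argument is of the kind used by Kent and Tyler (1991). The case $q=2$ corresponds to the multivariate $t$ likelihood. The case $q=1$ is a reweighted form of the position of Lewis (1978), whose weights Cohen and Peng (2015) showed to be monotone. Cherapanamjeri (2024) uses related normalizations to compute approximate centerpoints. The device of a largest admissible object appears, for subsets, in Brown et al. (2023).

For $n>\kappa(d+1)$, let $w(X)$ be the weights of the largest admissible vector, and set
$$W(X)=\frac1{h(X)}\sum_{i=1}^n w_i(X)\,x_i. \tag{3.4}$$
Condition (3.1) is invariant under permutations and nonsingular affine maps. Hence $W$ is symmetric and affine equivariant.

**Theorem 3.** *Let $n>\kappa(d+1)$. For every $X'\in N_m(X)$ there are $u\in\operatorname{conv}X$ and $u'\in\operatorname{conv}X'$ such that*
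$$W(X)-W(X')=\varepsilon\,(u-u'),\qquad 0\le\varepsilon\le\frac{m}{n-\kappa(d+1)}. \tag{3.5}$$
*With $q=1$ and $\kappa=2r$, the estimator $W$ has tolerance $r$. With $q=2$ and $\kappa=1$, it has tolerance 1.*

**Proof:** Let $Z$ consist of $n-m$ observations common to $X$ and $X'$. An admissible vector for $Z$, extended by zeros, is admissible for both data sets. Hence $w(Z)\le w(X)$ and $w(Z)\le w(X')$. Put $\bar h=\max(h(X),h(X'))$. The vectors
$$\frac{w(X)}{h(X)}-\frac{w(Z)}{\bar h}\qquad\text{and}\qquad\frac{w(X')}{h(X')}-\frac{w(Z)}{\bar h}$$
are non-negative, and both have sum $\varepsilon=(\bar h-h(Z))/\bar h$. Since $\bar h-h(Z)\le m$ and $\bar h\ge n-\kappa(d+1)$, this proves (3.5).

Let $q=1$ and $\kappa=2r$. Suppose an affine function $f$ is positive on at most $r$ observations, and put $\eta=\max_ia_i|f(x_i)|$. By (3.1),
$$2r\eta^2\le\sum_jw_ja_jf(x_j)^2\le\eta\sum_jw_j|f(x_j)| .$$
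Also $w_i|f(x_i)|\le\eta$ for each $i$, because $w_i\le a_i$. Therefore
$$\sum_jw_jf(x_j)^+\le r\eta\le\frac12\sum_jw_j|f(x_j)|,$$
which means that $f(W(X))\le0$. By separation, $W(X)\in C_r(X)$.

Let $q=2$ and $\kappa=1$. We must write $W(X)$ as a convex combination that avoids any given observation, and only observations with positive weight need attention. Now (3.3) reads $\sum_j w_jz_jz_j^{\mathsf T}=I_F$. So the matrix
$$P_{ij}=\delta_{ij}-\sqrt{w_iw_j}\,\langle z_i,z_j\rangle$$
is an orthogonal projection with $P_{ii}=w_i$ and $\sum_jP_{ij}\sqrt{w_j}\,z_j=0$. In particular $|P_{ij}|\le\sqrt{w_iw_j}$. Fix $i$ and put $c_j=P_{ij}\sqrt{w_j/w_i}$. Then
$$\sum_jc_jy_j=0,\qquad c_i=w_i,\qquad |c_j|\le w_j .$$
The coefficients $(w_j-c_j)/h(X)$ thus represent $W(X)$ as a convex combination without $x_i$. $\square$

Relation (3.5) bounds the deviation in all norms at once, but the bound involves the positions of the contaminants. To remove this dependence we fix a norm and add a preliminary trimming step.

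For $2s<n$, delete the two observations that are farthest apart, and repeat this until $s$ pairs have been deleted. Ties are broken by the lexicographic order of the pairs of positions. Denote the remaining $n-2s$ observations by $R_s(X)$. For $d=1$ this is ordinary trimming.

**Lemma 3.** *Let $(X,X')$ be an $(m,\Delta)$-pair with $m\le s$. Then $R_s(X)$ and $R_s(X')$ each have diameter at most $\Delta$. Up to order, they differ in at most $2m$ observations.*

**Proof:** Suppose two points of $R_s(X)$ were more than $\Delta$ apart. Then so would be the two points of each deleted pair. These $s+1$ disjoint pairs would each contain an observation outside $Z$, which contradicts $m\le s$. The same applies to $X'$.

For the second statement, regard $X$ and $X'$ as subsets of a set of $n+m$ labeled points, with intersection $Z$. List all pairs contained in $X$ or in $X'$ by decreasing distance, breaking ties by positions and then arbitrarily. Go through the list. Delete the current pair from each of the two data sets in which both of its points are still present. On each data set this reproduces the trimming procedure.

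Let $Y$ and $Y'$ be the current sets. Their symmetric difference starts with $2m$ elements and never grows. Indeed, if a pair is deleted from only one of the sets, then at least one of its points leaves the symmetric difference and at most one enters it.

Stop when one set, say $Y$, has first lost $s$ pairs, so that $Y=R_s(X)$. At that moment $Y'$ has lost $s-b$ pairs for some $b\ge0$. Then $\#Y'-\#Y=2b$, so $b\le m$ and $\#(Y\setminus Y')\le m-b$. Deleting $b$ more pairs from $Y'$ gives $R_s(X')$, which misses at most $m+b\le2m$ points of $Y$. $\square$

**Theorem 4.** *Fix any norm on $\mathbb{R}^d$ and let $k'=n-2(d+1)r>0$. Put $s=\lfloor k'/6\rfloor$ and $U^r(X)=W(R_s(X))$, with $q=1$ and $\kappa=2r$. Then $U^r$ has tolerance $r$, and for every $(m,\Delta)$-pair with $1\le m\le\max(r,s)$*
$$\|U^r(X)-U^r(X')\|\le\frac{6m\Delta}{n-2(d+1)r}. \tag{3.6}$$

**Proof:** We have $(n-2s)-\kappa(d+1)=k'-2s\ge2k'/3>0$. So $U^r$ is defined, and Theorem 3 gives $U^r(X)\in C_r(R_s(X))\subset C_r(X)$. If $s<m\le r$, then $6m>k'$ and (3.6) follows from (2.2).

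Let $m\le s$. By Lemma 3 and (3.5), the difference of the two estimates is $\varepsilon(u-u')$ with $\varepsilon\le2m/(k'-2s)\le3m/k'$. The two trimmed sets have diameter at most $\Delta$, and they share at least $n-2s-2m>0$ observations. Hence $\|u-u'\|\le2\Delta$. $\square$

The estimator $U^r$ is equivariant under translations, changes of scale and linear isometries of the norm. It depends on the order of the observations only through ties. Averaging over all orders makes it symmetric and preserves Theorem 4.

## 4 Depth versus Maximum Deviation

Write $\mathrm{MDC}^*(m)$ for the infimum of $\mathrm{MDC}(m,T)$ over all estimators of tolerance $r$. Let $k>0$ and $1\le m\le r$.

**Corollary 1:** In the Euclidean norm, (1.3) gives
$$\tfrac12\min(1,m/k)\le\mathrm{MDC}^*(m)\le6\sqrt{\log\big(14\min(d+1,\,n/k)\big)}\ \min(1,m/k).$$
Thus for each fixed dimension the univariate law holds up to constants, with $n-2r$ replaced by $n-(d+1)r$. If $(d+1)r\le(1-\delta)n$ for a fixed $\delta>0$, then $\mathrm{MDC}^*(m)$ has order $m/n$, with constants depending only on $\delta$.

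**Corollary 2:** If $n\ge3(d+1)r$, then Theorems 1 and 4 give, in every norm and every dimension,
$$m/n\le\mathrm{MDC}^*(m)\le18\,m/n .$$

**Corollary 3:** Suppose (1.1) is restricted to pairs with $\operatorname{diam}(X\cup X')\le1$, as is natural for a bounded sample space. For $n>2(d+1)r$, Theorems 1 and 3 place the minimax deviation between $1/\lceil k/m\rceil$ and $m/(n-2(d+1)r)$. The ratio of these bounds tends to 1 as $dr/n\to0$. For $m=r=1$ and all $n\ge d+2$, the minimax deviation is exactly
$$\frac1{n-d-1}.$$
In both cases a single affine equivariant estimator gives the upper bound in all norms.

Croux (1996) summarizes the effect of one contaminant on a sequence of estimators by $\gamma=\limsup_n n\,\mathrm{MDC}(1,T_n)$. He shows that $\gamma\ge1/(1-2\alpha)$ for a univariate equivariant estimator with asymptotic breakdown point $\alpha>0$. For $0<\alpha<1/(d+1)$, let $\gamma^*(\alpha)$ be the infimum of $\gamma$ over sequences with tolerance $\lfloor\alpha n\rfloor$. In the Euclidean norm, (1.3) yields
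$$\frac1{1-(d+1)\alpha}\le\gamma^*(\alpha)\le\frac{6\sqrt{\log\big(14/(1-d\alpha)\big)}}{1-(d+1)\alpha}. \tag{4.1}$$
The centerpoint bound $1/(d+1)$ therefore plays the role of the 50% breakdown point. Guaranteeing that depth forces an infinite sensitivity. Any fixed proportion of it below one can be guaranteed with a sensitivity that is bounded independently of the dimension.

Three questions remain open. We do not know whether the logarithm in (1.3) can be removed; it is unbounded only when $d\to\infty$ and $k/n\to0$ together. For general norms we have no non-trivial dimension-free bound on (1.1) when $(d+1)r<n\le2(d+1)r$. Finally, we do not have an efficient algorithm for $S^r$.

## 5 Examples

**Example 1:** The usual choices of a deep point are unstable. Let $n$ be odd, and let the data consist of $(n+1)/2$ copies of $v_0$ and $(n-1)/2$ copies of $v_1$, with $\|v_0-v_1\|=1$. The Tukey median is $v_0$, and one replacement moves it to $v_1$. Its maximum deviation is therefore at least 1, already for $m=1$.

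Next, consider any estimator of tolerance $r$ that depends on the data only through the set $C_r(X)$. Examples are the centroid of that set, its Steiner point, and the center of its smallest enclosing Euclidean ball. Move the observations one at a time from $v_0$ to $v_1$. The region starts as $\{v_0\}$ and ends as $\{v_1\}$, and in between it equals the segment $[v_0,v_1]$. So the estimate jumps at most twice, and $\mathrm{MDC}(1,T)\ge1/2$ for every $n$. A stable selection has to use more information than the depth region itself.

**Example 2:** Let the observations be independent, with any common distribution whose support has Euclidean diameter at most 1. Suppose $(d+1)r\le(1-\delta)n$ with $\delta>0$. The functions $H_j$ are semialgebraic, so $S^r$ is measurable. The Efron–Stein inequality (Boucheron et al. 2013), applied to each coordinate, and Theorem 2 give
$$E\,|S^r-ES^r|^2\le\frac n2\,\mathrm{MDC}(1,S^r)^2\le\frac{18\log(14/\delta)}{\delta^2\,n}.$$
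An estimator with nearly centerpoint depth can thus have variance $O(1/n)$, uniformly over all such distributions and all dimensions. The Tukey median does not have this property, as a symmetric two-point distribution shows.

**Example 3:** In synchronous approximate agreement, each of $n$ processes holds a point of $\mathbb{R}^d$. Up to $t\ge1$ of them are faulty and may send different, arbitrary values to different recipients. The correct processes must bring their values close together without leaving the convex hull of their initial values. This requires $n>(d+1)t$ (Mendes et al. 2015).

Consider the simplest kind of protocol. In each round every process sends its value to all processes, fills in missing messages arbitrarily, and applies a fixed estimator $T$ to the $n$ values received. For $d=1$, Dolev et al. (1986) obtained the contraction factor $1/\lceil(n-2t)/t\rceil$. This is also Croux's minimax deviation for $t$ contaminants.

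**Proposition 1.** *Let $n>(d+1)t$. With $T=S^t$, the correct values stay in the convex hull of the correct initial values. In each round their Euclidean diameter is multiplied by at most*
$$\frac{6t}{n-(d+1)t}\sqrt{\log\frac{14\,n}{n-dt}}. \tag{5.1}$$
*If $n>2(d+1)t$ and $T=U^t$, the same holds in any given norm with the factor $6t/(n-2(d+1)t)$.*

**Proof:** Let $\Delta$ be the current diameter of the correct values. The data sets received by any two correct processes form a $(t,\Delta)$-pair whose common part consists of correct values. Apply (2.2), together with Theorem 2 or Theorem 4. $\square$

The factor (5.1) is smaller than the constant $1/\sqrt2$ of Melnyk (2026) as soon as
$$n\ge\Big(d+1+9\sqrt{\log(14(d+1))}\Big)\,t .$$
For large $d$ this exceeds the necessary number of processes by a factor of only $1+o(1)$. Closer to the threshold, Melnyk's bound can be the better one. When $(d+1)t\le(1-\delta)n$ for a fixed $\delta>0$, the factor (5.1) is $O(t/n)$, as on the real line. By Theorem 1, no estimator of tolerance $t$ gives a factor of smaller order.

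## References

Afzali, M., Ashtiani, H., and Smith, A. (2026), "Private Evaluation of High-Dimensional Functions," arXiv:2610.24477.

Beimel, A., Moran, S., Nissim, K., and Stemmer, U. (2019), "Private Center Points and Learning of Halfspaces," *Conference on Learning Theory*.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press, Oxford.

Brown, G., Hopkins, S.B., and Smith, A. (2023), "Fast, Sample-Efficient, Affine-Invariant Private Mean and Covariance Estimation for Subgaussian Distributions," arXiv:2301.12250.

Cherapanamjeri, Y. (2024), "Computing Approximate Centerpoints in Polynomial Time," *IEEE Symposium on Foundations of Computer Science*.

Cohen, M.B., and Peng, R. (2015), "$\ell_p$ Row Sampling by Lewis Weights," *ACM Symposium on Theory of Computing*.

Croux, C. (1996), "Maximum Deviation Curves for Location Estimators," *Statistics*, 28, 285–305.

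Dolev, D., Lynch, N.A., Pinter, S.S., Stark, E.W., and Weihl, W.E. (1986), "Reaching Approximate Agreement in the Presence of Faults," *Journal of the ACM*, 33, 499–516.

Donoho, D.L., and Gasko, M. (1992), "Breakdown Properties of Location Estimates Based on Halfspace Depth and Projected Outlyingness," *Annals of Statistics*, 20, 1803–1827.

Fang, J., Dong, W., and Yi, K. (2022), "Shifted Inverse: A General Mechanism for Monotonic Functions under User Differential Privacy," *ACM Conference on Computer and Communications Security*.

Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. (2022), "Byzantine Machine Learning Made Easy by Resilient Averaging of Momentums," *International Conference on Machine Learning*.

Függer, M., and Nowak, T. (2018), "Fast Multidimensional Asymptotic and Approximate Consensus," *International Symposium on Distributed Computing*.

Kent, J.T., and Tyler, D.E. (1991), "Redescending M-Estimates of Multivariate Location and Scatter," *Annals of Statistics*, 19, 2102–2119.

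Lewis, D.R. (1978), "Finite Dimensional Subspaces of $L_p$," *Studia Mathematica*, 63, 207–212.

Melnyk, D. (2026), "Faster Convergence of Multidimensional Approximate Agreement via Smallest Enclosing Balls," arXiv:2609.01490.

Mendes, H., Herlihy, M., Vaidya, N., and Garg, V.K. (2015), "Multidimensional Agreement in Byzantine Systems," *Distributed Computing*, 28, 423–441.

Rado, R. (1946), "A Theorem on General Measure," *Journal of the London Mathematical Society*, 21, 291–300.

Sellke, M. (2020), "Chasing Convex Bodies Optimally," *ACM-SIAM Symposium on Discrete Algorithms*.
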